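\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{lem}{\textit{Lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{x^\ast}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{How Many Spare Equations Does Quantile-RK Need?\\ Sharp Bounds for Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based Kaczmarz methods can solve a linear system whose right-hand side has a few arbitrary corruptions, provided that there are enough spare equations. We determine how many are needed for $m\times n$ Gaussian matrices with $d=m-n$ between $\log m$ and $n$. Say that a method contracts if every step reduces the expected squared error. With the best choice of quantiles, the double quantile method contracts against a number of corruptions of order exactly $d^3/(m^2\log(\ee m/d))$. Below a constant multiple of this number it attains the Strohmer--Vershynin rate, up to a constant in the exponent. For the single quantile method we also exhibit long-lived traps: if $d\le m^{2/3-\eta}$, then from a suitable starting point one corrupted equation keeps the error from halving for $\exp(m^\eta)$ iterations, whatever the quantile. We then taper the upper quantile. The resulting projection method has the same rate and tolerates order $d/\log(\ee m/d)$ corruptions, so $O(\log m)$ spare equations suffice for one corruption. This order is optimal for contraction among all rules that weight the rows symmetrically by the magnitudes of the residuals.
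\end{abstract}

\centerline{\textbf{Key Words:} Kaczmarz method, quantile methods, sparse corruption, redundancy, random matrices}

\section{Introduction}

Consider an over-determined system
\begin{equation}
Ax=b,\qquad b=A\x+b_\ve,\qquad A\in\R^{m\times n},\label{eq:sys}
\end{equation}
in which the corruption $b_\ve$ has at most $s$ nonzero entries, of unknown position and size. When $s=0$, the randomized Kaczmarz method (\texttt{RK}) converges linearly to $\x$ by projecting onto one random equation at a time \cite{kacz,RK}. When $s>0$, it only reaches an error horizon that grows with $b_\ve$ \cite{needell}. The quantile method \texttt{qRK} \cite{HNRS,Stein} restores convergence by refusing the equations with the largest residuals. The double quantile method \texttt{dqRK} of Battaglia and Ma \cite{BM} also refuses those with the smallest residuals, and is several times faster in their experiments.

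A method that refuses equations needs some to spare. Battaglia and Ma close their paper with matrices on which their sufficient condition fails, and they attribute this heuristically to a lack of redundant information. Two questions follow. How large must the redundancy $d=m-n$ be? And when a quantile method fails, is the information missing, or is the method unable to use it?

There is a natural benchmark. For Gaussian $A$, minimizing $\|Ax-b\|_1$ corrects any $s$ corruptions once $d$ is of order $s\log(\ee m/s)$ \cite{CT,RV}. In this work we answer both questions for Gaussian matrices with $\log m\le d\le n$. We use the standard of the existing convergence theorems, which is that each step must reduce the expected squared error. Up to a logarithm that we identify, \texttt{qRK} and \texttt{dqRK} need
\[
d\approx s^{1/3}m^{2/3},
\]
far more than the benchmark. The loss is caused by the abrupt cutoff at the upper quantile. A projection method with a gradual cutoff meets the benchmark, and it converges at the rate of \texttt{RK} on the uncorrupted system, up to a constant in the exponent.

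\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $a_i$ for the $i$-th row of $A$, $\hat a_i=a_i/\|a_i\|$, and $A^+$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $v\in\R^m$, let $v_{(1)}\ge\dots\ge v_{(m)}$ be the numbers $|v_i|$ in decreasing order, and let $\hat v_i=v_i/\|a_i\|$. The rows in $\cC=\{i:(b_\ve)_i\ne0\}$ are \emph{corrupted} and the others are \emph{clean}. At a point $x$ we put
\[
e=x-\x,\qquad z=Ae,\qquad r=Ax-b=z-b_\ve .
\]
Euler's number is $\ee$. Three parameters recur:
\[
d=m-n,\qquad L=\log(\ee m/d),\qquad \Lambda=\frac{s\,m^2L}{d^3}.
\]

Throughout, \emph{$A$ is Gaussian} means that its entries are independent $N(0,1/n)$ variables, that $\log m\le d\le n$, and that $m$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. \emph{With high probability} means with probability at least $1-Cm^{-c}$ over $A$. Quantile parameters are multiples of $1/m$, and ties are broken in any fixed way.

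\subsection{Background}

Every method below selects a row $i$ and performs the projection
\begin{equation}
x_{k+1}=x_k+\frac{b_i-\ip{a_i}{x_k}}{\|a_i\|^2}\,a_i.\label{eq:step}
\end{equation}
\texttt{RK} selects $i$ with probability proportional to $\|a_i\|^2$. On a consistent system it multiplies the expected squared error by at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$ per step \cite{RK}. For Gaussian $A$, the singular value $\sigma_{\min}(A)$ is of order $d/m$ with high probability \cite{Szarek,HMT}. The Strohmer--Vershynin factor is therefore $1-\Theta(d^2/m^3)$.

Algorithm \ref{alg:dq} is \texttt{dqRK}. The case $q_0=0$, $q_1=q$ is \texttt{qRK}. The case $q_1=1$ is the reverse quantile method of \cite{BM}.

\begin{algorithm}[H]
\caption{Double Quantile Randomized Kaczmarz Method (\texttt{dqRK}) \cite{BM}}\label{alg:dq}
\begin{algorithmic}
\State \textbf{Inputs:} $A,\ b,\ 0\le q_0<q_1\le 1,\ x_0,\ K$
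\For{$k=0,\dots,K-1$}
\State $r\gets Ax_k-b$
\State $B\gets[m]$ without the $q_0m$ rows of smallest $|\hat r_i|$ and the $(1-q_1)m$ rows of largest $|\hat r_i|$
\State Select $i\in B$ with probability proportional to $\|a_i\|^2$ and apply \eqref{eq:step}
\EndFor
\end{algorithmic}
\end{algorithm}

We call $B$ the \emph{band}, and we call the $(1-q_1)m$ rows above it \emph{rejected}. A method \emph{contracts against $s$ corruptions} if
\[
\E\|x_1-\x\|^2<\|x_0-\x\|^2\qquad\text{whenever } x_0\ne\x\text{ and }\|b_\ve\|_0\le s.
\]

Haddock, Needell, Rebrova and Swartworth \cite{HNRS} introduced \texttt{qRK} and proved that it tolerates a small constant fraction of corruptions on sufficiently tall random matrices. Later work treats subsampled quantiles \cite{CCMW}, streaming rows \cite{stream}, and additional dense noise \cite{BM2}. For matrices of arbitrary shape, Steinerberger \cite{Stein} and Battaglia and Ma \cite{BM} prove contraction under conditions on the singular values of submatrices. For unit rows, each of these two conditions implies
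\[
(1-q_1)m\le d\qquad\text{and}\qquad \sqrt{\frac{s}{(1-q_1)m}}\le \frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A)}.
\]
On a row-normalized Gaussian matrix they can thus certify at most $s=O(d^5/m^4)$ corruptions. To our knowledge, the true dependence on $d$ has not been determined before.

\section{Contributions}

Our first result gives this dependence up to absolute constants.

\begin{theorem}[Main Result]\label{thm:main}
Let $A$ be Gaussian and $1\le s\le m$. There is an absolute constant $c_1>0$ such that the following hold with high probability.
\begin{enumerate}[(a)]
\item Suppose $s\le c\,d^3/(m^2L)$. Take $(1-q_1)m=\lfloor c_1d/L\rfloor$ and any $0\le q_0\le 1/2$. Then for every $x_0$ and every $b_\ve$ with $\|b_\ve\|_0\le s$, \texttt{dqRK} satisfies
\begin{equation}
\E\|x_k-\x\|^2\le\Big(1-c\,\frac{d^2}{m^3}\Big)^k\|x_0-\x\|^2.\label{eq:rate}
\end{equation}
\item Suppose $s\ge C\,d^3/(m^2L)$. Then there is no choice of $0\le q_0<q_1\le1$ for which \texttt{dqRK} contracts against $s$ corruptions.
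\end{enumerate}
\end{theorem}

Thus, if a fraction $\delta$ of the equations is spare, the tolerable fraction of corruptions is of order $\delta^3/\log(\ee/\delta)$. A single corruption already requires $d$ of order $(m^2\log m)^{1/3}$.

A method that fails to contract might still converge quickly after a few bad steps. For \texttt{qRK}, the next theorem excludes this slightly above the threshold.

\begin{theorem}\label{thm:trap}
Let $A$ be Gaussian, let $1\le s\le d/\log m$, and let $b_\ve$ be the indicator vector of the first $s$ rows. With high probability, for every $q$ there is a point $x_0\ne\x$ from which \texttt{qRK} satisfies, for all $K\ge1$,
\[
\PP\Big(\|x_k-\x\|\ge\tfrac12\|x_0-\x\|\text{ for all }k\le K\Big)\ge1-CmK\exp\big(-c\sqrt\Lambda\big).
\]
\end{theorem}

Theorem \ref{thm:main}(a) gives fast convergence when $\Lambda\le c$. Theorem \ref{thm:trap} gives a superpolynomial halving time when $\Lambda/\log^2m\to\infty$. For example, if $s=1$ and $d\le m^{2/3-\eta}$ with $\eta>0$ fixed, the trap survives $\exp(m^\eta)$ iterations with probability tending to one. By translation, one may fix $x_0=0$ and choose $\x$ instead.

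The trap has a simple heuristic explanation. A nearly square system can almost fit any right-hand side. An error of size one in an equation that is being used therefore leaves a residual of only about $d/m$. Meanwhile the clean equations that have been rejected are no longer fitted, and their residuals grow to about $\sqrt{sL/d}$. The ratio of the second quantity to the first is $\sqrt\Lambda$. When it is large, a wrong set of rejected rows sustains itself.

This suggests rejecting very few rows and discounting the others gradually. Fix $\lambda_1\ge\dots\ge\lambda_m>0$ with $\sum_i\lambda_i^2\le2m$, and define
\[
N_J(v)=\sum_{i>J}\lambda_i\,v_{(i)}.
\]

\begin{algorithm}[H]
\caption{Tapered Quantile Randomized Kaczmarz Method (\texttt{tqRK})}\label{alg:tq}
\begin{algorithmic}
\State \textbf{Inputs:} $A,\ b,\ s,\ q_0,\ \lambda,\ x_0,\ K$
\For{$k=0,\dots,K-1$}
\State $r\gets Ax_k-b$, \quad $\tau\gets\lambda_sN_{2s}(r)/m$
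\State $B\gets[m]$ without the $q_0m$ rows of smallest $|r_i|$ and the $2s$ rows of largest $|r_i|$
\State For $i\in B$, set $p_i\gets1$ if $|r_i|\le\tau$, and $p_i\gets\tau/|r_i|$ otherwise
\State Select $i\in B$ with probability proportional to $p_i\|a_i\|^2$ and apply \eqref{eq:step}
\EndFor
\end{algorithmic}
\end{algorithm}

Like \texttt{dqRK}, this method needs one residual, one sort and one exact projection per step. The weights $p_i$ come from iteratively reweighted least squares \cite{DDFG}. With $\lambda\equiv1$, the scale $\tau$ is essentially the smoothing parameter of \cite{KVS}. Weighted sampling for corrupted systems is also studied in \cite{WRK}, and $N_0$ is the sorted $\ell_1$ norm of \cite{SLOPE}. The following guarantee involves no randomness in $A$.

\begin{theorem}\label{thm:det}
Let $A$ have full column rank and nonzero rows, and let $1\le s\le m/12$ and $0\le q_0\le1/2$. Suppose that
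\begin{equation}
\lambda_s\sum_{i\le s}z_{(i)}\le\frac1{108}\,N_{3s}(z)\qquad\text{for all }z\in\range(A).\label{eq:spread}
\end{equation}
Then $\gamma=\min_{\|e\|=1}N_{3s}(Ae)$ is positive, and whenever $\|b_\ve\|_0\le s$, \texttt{tqRK} satisfies
\[
\E\|x_k-\x\|^2\le\Big(1-\frac{\gamma^2}{36\,m\|A\|_F^2}\Big)^k\|x_0-\x\|^2.
\]
\end{theorem}

Condition \eqref{eq:spread} depends only on the range of $A$. For $\lambda\equiv1$ it is a form, with stronger constants, of the null space property behind $\ell_1$ decoding.

To state optimality, consider any measurable map from $(|r_1|,\dots,|r_m|)$ to nonnegative weights $(p_1,\dots,p_m)$ that are not all zero. We call it a \emph{residual rule} if it is symmetric in the following sense: whenever the nonzero magnitudes are distinct, the weight of a row with $r_i\ne0$ depends only on $|r_i|$ and on the multiset of all the magnitudes. The associated method selects row $i$ with probability proportional to $p_i\|a_i\|^2$ and applies \eqref{eq:step}. Algorithm \ref{alg:tq} is of this form.

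\begin{theorem}\label{thm:opt}
Let $A$ be Gaussian and $1\le s\le m$.
\begin{enumerate}[(a)]
\item If $s\le c\,d/L$, then with high probability \texttt{tqRK} with $\lambda_i=\sqrt{\log(\ee m/i)}$ and any $0\le q_0\le1/2$ satisfies \eqref{eq:rate} for every $x_0$ and every $b_\ve$ with $\|b_\ve\|_0\le s$.
\item If $s\ge C\,d/L$, then any residual rule chosen independently of $A$ fails to contract against $s$ corruptions, with probability at least $0.99$.
\end{enumerate}
\end{theorem}

Equivalently, the best residual rule needs a redundancy of order $s\log(\ee m/s)$, which is the $\ell_1$ benchmark. Our convergence bounds are proved one step at a time. They therefore remain true if the $s$ corruptions are chosen anew, adaptively, before each step.

\section{Analysis of the Quantile and Double Quantile Methods}

Section \ref{sec:useful} collects four lemmas. We use them to prove Theorem \ref{thm:main} in Section \ref{sec:main} and Theorem \ref{thm:trap} in Section \ref{sec:trap}.

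\subsection{Useful Results}\label{sec:useful}

\begin{lem}\label{lem:step}
Suppose that at $x_0$ row $i$ is selected with probability proportional to $p_i\|a_i\|^2$. Then
\[
\E\|x_1-\x\|^2-\|e\|^2=\frac{D}{\sum_ip_i\|a_i\|^2},\qquad
D=-\sum_{i\notin\cC}p_iz_i^2+\sum_{i\in\cC}p_i(r_i^2-2r_iz_i).
\]
\end{lem}

\begin{proof}
Projecting onto row $i$ changes $\|e\|^2$ by $(r_i^2-2r_iz_i)/\|a_i\|^2$, and $r_i=z_i$ on clean rows.
\end{proof}

In the rest of this section, $\lambda_i=\sqrt{\log(\ee m/i)}$. Since $J!\ge(J/\ee)^J$, we have $\sum_{i\le J}\lambda_i^2\le J\log(\ee^2m/J)$. In particular $\sum_{i\le m}\lambda_i^2\le2m$. The bound is increasing in $J$, and $1+\log L\le L$, so for $0<a\le1$,
\begin{equation}
J\le a\,d/L\quad\Longrightarrow\quad\sum_{i\le J}\lambda_i^2\le a\big(2+\log(1/a)\big)\,d.\label{eq:head}
\end{equation}

The next lemma bounds what remains of a vector in $\range(A)$ after its largest entries are removed.

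\begin{lem}\label{lem:gauss}
Let $A$ be Gaussian. There is an absolute constant $0<c_1\le1/4$ such that, with high probability, $\frac12\le\|a_i\|^2\le2$ for all $i$, $\|A\|\le3$, and
\begin{equation}
N_J(Ae)\ge c\sqrt d\,\|Ae\|,\qquad N_J(Ae)\ge c\,\frac{d}{\sqrt m}\,\|e\|\label{eq:gauss}
\end{equation}
for all $e\in\R^n$ and all integers $0\le J\le2c_1d/L$.
\end{lem}

\begin{proof}
The bounds on $\|a_i\|$ and $\|A\|$ are standard. We first treat $J=0$. For $g\sim N(0,I_m)$ and $t\ge2$,
\[
\PP\big(g_{(i)}\ge t\lambda_i\big)\le\binom mi\ee^{-it^2\lambda_i^2/2}\le\ee^{-i(t^2/2-1)} .
\]
Hence $\E\max_ig_{(i)}/\lambda_i\le C$. By the rearrangement inequality, the Gaussian width $w(T)=\E\sup_{z\in T}\ip gz$ of any set $T$ satisfies
\begin{equation}
w(T)\le C\sup_{z\in T}N_0(z).\label{eq:width}
\end{equation}
Gordon's escape theorem \cite{Gordon,Ver} states that a uniformly random subspace of codimension $d\ge Cw(T)^2$ misses a subset $T$ of the unit sphere with probability at least $1-2\ee^{-cd}$. Apply it to $\range(A)$ and $T=\{\|z\|=1:N_0(z)\le c\sqrt d\}$. This gives the first inequality in \eqref{eq:gauss}.

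For the second, let $T=\{z:N_0(z)\le1,\ \|z\|\le C/\sqrt d\}$, with $C$ so large that, by the first inequality, $T$ contains every $z\in\range(A)$ with $N_0(z)\le1$. It suffices to show that $\sup_{z\in T}\|A^+z\|\le C\sqrt m/d$. By \cite[Proposition 10.4]{HMT}, with probability at least $1-2\ee^{-d}$,
\[
\|A^+\|\le Cm/d,\qquad\|A^+\|_F\le Cm/\sqrt d .
\]
Fix such an $A$ and put $F(M)=\sup_{z\in T}\|A^+Mz\|$ for $M\in\R^{m\times m}$. If $O$ is an independent uniformly random orthogonal matrix, then $A^+O$ has the same unconditional law as $A^+$. It therefore suffices to bound $F(O)$.

Let $G$ be an $m\times m$ standard Gaussian matrix. Chevet's inequality \cite{Ver} and \eqref{eq:width} give
\[
\E F(G)\le w(T)\|A^+\|+\sup_{z\in T}\|z\|\,\|A^+\|_F\le Cm/d .
\]
Moreover $F$ is convex, and it is Lipschitz in the Frobenius norm with constant $\ell=Cm/d^{3/2}$. We pass from $G$ to $O$ as in \cite{MP}. In the polar decomposition $G=OP$ the two factors are independent, and $\E P=\mu I$ with $\mu\ge c\sqrt m$. Jensen's inequality and Gaussian concentration give, for $\theta>0$,
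\[
\E\,\ee^{\theta\mu F(O)}\le\E\,\ee^{\theta F(G)}\le\ee^{\theta\E F(G)+\theta^2\ell^2/2}.
\]
So $\mu F(O)\le\E F(G)+\ell\sqrt d\le Cm/d$ with probability at least $1-\ee^{-d/2}$, as required.

Finally, let $J\le2c_1d/L$ with $c_1$ small. For $z\in\range(A)$, the Cauchy--Schwarz inequality, \eqref{eq:head} and the first inequality give $\sum_{i\le J}\lambda_iz_{(i)}\le N_0(z)/2$. Thus $N_J(z)\ge N_0(z)/2$.
\end{proof}

We now construct false solutions. For $S\subseteq[m]$ with $|S|<d$, let $x_S$ be the least-squares solution of the equations outside $S$. Split its residual as
\[
Ax_S-b=y+\rho,
\]
where $y$ is supported on $S$ and $\rho$ vanishes on $S$. Put $f=\|\rho\|^2$ and $Y=\min_{i\in S}|y_i|$, with $Y=\infty$ if $S$ is empty. The set $S$ is found by an exchange argument of the kind used to analyze local search in sparse regression \cite{AS}.

\begin{lem}\label{lem:false}
There is an absolute constant $c_0>0$ with the following property. Let $A$ be Gaussian with $d\le c_0m$, let $1\le s\le m/4$, and let $b_\ve$ be the indicator vector of the first $s$ rows. With high probability, for every $0\le j<d$ there is a set $S$ of $j$ clean rows such that
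\begin{enumerate}[(i)]
\item $0<f\le Csd/m$, \ $\|\rho\|_\infty\le C\sqrt s\,d/m$, \ and \ $\ip{b_\ve}{A(x_S-\x)}\ge s/2$;
\item $Y\ge c\sqrt{fmL}/d$;
\item if $s\le d/\log m$, then $Y\ge c\sqrt\Lambda\,\|\rho\|_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\range(A)^\perp$, which is a uniformly random subspace of dimension $d$. Let $h_l$ be the $l$-th column of $\Pi$, so that $\ip v{h_l}=v_l$ for $v\in\range(\Pi)$. Let $P$ consist of the last $\lfloor m/2\rfloor$ rows, all of which are clean.

\emph{Two events.} For a fixed vector $v$, we have $\|\Pi v\|^2\le C(d/m)\|v\|^2$ with probability at least $1-\ee^{-3d}$. Since $d\ge\log m$, with high probability
\begin{equation}
\max_l\|h_l\|^2\le Cd/m,\qquad\|\Pi b_\ve\|^2\le Csd/m.\label{eq:E1}
\end{equation}
With high probability we also have
\begin{equation}
\max_{l\in P}|v_l|\ge c\sqrt{L/m}\,\|v\|\qquad\text{for all }v\in\range(\Pi).\label{eq:E2}
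\end{equation}
This is Gluskin's estimate \cite{Gluskin}, and we recall its proof. Realize $\range(\Pi)$ as the range of an $m\times d$ standard Gaussian matrix $G$; with high probability $\|G\|\le3\sqrt m$. For a fixed unit vector $u$, each entry of $Gu$ exceeds $\sqrt L/2$ in magnitude with probability $p\ge c(d/m)^{1/4}$. Except with probability $\ee^{-cpm}$, at least $pm/5$ entries in $P$ do so. A $(\sqrt p/30)$-net of the unit sphere has at most $\ee^{CdL}$ points, so for small $c_0$ this holds at every point of the net. Passing from a net point to a unit vector within distance $\sqrt p/30$ changes at most $0.16\,pm$ entries by more than $1/4$. This proves \eqref{eq:E2}.

\emph{Choice of $S$.} Ignoring the equations in $S$ is the same as allowing a free residual $y$ on them. Minimizing $\|Ax-b-y\|$ first over $x$ shows that
\[
f=f(S)=\min_{\operatorname{supp}y\subseteq S}\|\Pi(b_\ve+y)\|^2,\qquad\rho=-\Pi b_\ve-\sum_{i\in S}y_ih_i .
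\]
Choose $S$ to minimize $f(S)$ among the $j$-element subsets of $P$, breaking ties lexicographically.

Almost surely $f>0$, because the span of $b_\ve$ and $j$ coordinate vectors has dimension at most $d$ and so meets $\range(A)$ only at $0$. By \eqref{eq:E1}, we have $f\le Csd/m$ and $|\rho_l|\le\|h_l\|\sqrt f\le C\sqrt s\,d/m$. Since $\ip\rho y=0$, we have $f=-\ip\rho{b_\ve}$. Therefore
\[
\ip{b_\ve}{A(x_S-\x)}=\ip{b_\ve}{b_\ve+y+\rho}=s-f\ge s/2
\]
for small $c_0$. This proves (i). For (ii) and (iii) we may assume $j\ge1$.

\emph{The exchange.} Take $i\in S$ with $|y_i|=Y$. Let $S'=S\setminus\{i\}$, and let $\rho'$ be the vector that corresponds to $S'$. Let $\tilde h$ be the component of $h_i$ orthogonal to $\{h_l:l\in S'\}$. Projecting the formula for $\rho$ orthogonally to these vectors gives $\rho'=\rho+y_i\tilde h$. Since $\rho\perp\tilde h$, we get $f(S')=f+Y^2\|\tilde h\|^2$. For $l\in P\setminus S'$, the minimality of $S$ gives
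\[
f\le f(S'\cup\{l\})\le f(S')-(\rho'_l)^2/\|h_l\|^2 .
\]
Thus $|\rho'_l|\le Y\|\tilde h\|\|h_l\|$. This also holds for $l\in S'$, where $\rho'_l=0$. In addition, $|\tilde h_l|\le\|\tilde h\|\|h_l\|$ and $\|\tilde h\|\le\|h_i\|$. By \eqref{eq:E1},
\begin{equation}
\max_{l\in P}|\rho'_l|\le C\frac dmY,\qquad\max_{l\in P}|\rho_l|\le C\frac dmY.\label{eq:pool}
\end{equation}
Apply \eqref{eq:E2} to $\rho'$, whose norm is at least $\sqrt f$. Together with the first bound in \eqref{eq:pool}, this gives (ii).

\emph{The rows outside $P$.} Let $V$ be the space of vectors that vanish on $P$ and are orthogonal to $b_\ve$. It has dimension at least $m/3$. Let $O$ be an orthogonal map that fixes $V^\perp$ pointwise. Replacing $\Pi$ by $O\Pi O^\top$ preserves its law, leaves $S$ and $y$ unchanged, and replaces $\rho$ by $O\rho$. Hence the projection of $\rho$ onto $V$ is, given its length, uniform on a sphere of $V$. With probability at least $1-m^{-3}$, all its entries are at most $C\sqrt{f\log m/m}$ in magnitude, and we take a union bound over $j$. The projection of $\rho$ onto the line through $b_\ve$ is $-(f/s)b_\ve$. If $s\le d/\log m$, it follows from (i) and (ii) that
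\[
\max_{l\notin P}|\rho_l|\le\frac fs+C\sqrt{\frac{f\log m}m}\le C\sqrt{\frac{fd}{sm}}\le\frac{CY}{\sqrt\Lambda}.
\]
In the same range, $L\le\log m$ gives
\begin{equation}
\sqrt\Lambda\le m/d.\label{eq:Lam}
\end{equation}
So \eqref{eq:pool} gives the same bound on $P$, and (iii) follows.
\end{proof}

The last lemma holds for every matrix with nonzero rows. It says that \texttt{RK} stays close to a least-squares solution in each fixed direction. The proof reads the projections in reverse order, a standard device for iterated random maps \cite{DF}.

\begin{lem}\label{lem:fluct}
Let $\bar x$ be a least-squares solution of a linear system with rows $a_i$, let $\rho$ be its residual, and put $\kappa=\max_i|\rho_i|/\|a_i\|$. If \texttt{RK} starts at $\bar x$, then for every unit vector $v$, every $k$, and every $\theta>0$,
\[
\PP\big(|\ip v{x_k-\bar x}|>\theta\kappa\big)\le3\ee^{-\theta/2}.
\]
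\end{lem}

\begin{proof}
We may assume $\kappa>0$. Let $P_i=I-\hat a_i\hat a_i^\top$. A step with row $i$ maps $u=x-\bar x$ to $P_iu-\hat\rho_i\hat a_i$. List the first $k$ selected rows from last to first as $l_1,\dots,l_k$. Put $v_0=v$ and $v_t=P_{l_t}v_{t-1}$. Unrolling the recursion gives
\[
\ip v{x_k-\bar x}=2\kappa\sum_{t=1}^k\xi_t,\qquad\xi_t=-\frac{\hat\rho_{l_t}}{2\kappa}\ip{\hat a_{l_t}}{v_{t-1}} .
\]
The $l_t$ are independent, and the normal equations say that $\E[\hat\rho_{l_t}\hat a_{l_t}]=0$. So the $\xi_t$ are martingale differences. By the Pythagorean theorem,
\[
\sum_t\xi_t^2\le\frac14\sum_t\big(\|v_{t-1}\|^2-\|v_t\|^2\big)\le\frac14
\]
for every choice of rows. Since $\ee^\xi\le(1+\xi)\ee^{\xi^2}$ for $|\xi|\le1/2$,
\[
\E\exp\Big(\pm\sum_t\xi_t\Big)\le\ee^{1/4}\,\E\prod_t(1\pm\xi_t)=\ee^{1/4}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The Main Result}\label{sec:main}

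Write $j=(1-q_1)m$ for the number of rejected rows. We work on the event of Lemma \ref{lem:gauss}. Part (a) balances clean against corrupted steps as in \cite{Stein,BM}. The improvement comes from comparing both with $\|Ae\|^2$ rather than $\|e\|^2$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The hypothesis, with $c$ small, implies $j\ge c_1d/(2L)$ and $s\le j/2$. Each $\hat z_{(i)}$ is within a factor $\sqrt2$ of $z_{(i)}$, so \eqref{eq:gauss} also holds with $\hat z$ in place of $Ae$. Put
\[
G=\sum_{i\in B\setminus\cC}\hat z_i^2,\qquad H=\sum_{i\in B\cap\cC}\big(\hat r_i^2+2|\hat r_i||\hat z_i|\big).
\]
At most $2j\le m/4$ rows are corrupted or rejected. From the remaining rows, the lower quantile removes those with the smallest $|\hat z_i|$, and it removes at most two thirds of them. By the Cauchy--Schwarz inequality and \eqref{eq:gauss},
\[
G\ge\frac13\sum_{i>2j}\hat z_{(i)}^2\ge\frac{N_{2j}(\hat z)^2}{6m}\ge c\max\Big\{\frac dm\|\hat z\|^2,\ \frac{d^2}{m^2}\|e\|^2\Big\}.
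\]
At least $j/2$ rejected rows are clean. Hence every row of the band has $|\hat r_i|\le\sqrt{2/j}\,\|\hat z\|$, and
\[
H\le\Big(\frac{2s}j+2\sqrt{\frac{2s}j}\Big)\|\hat z\|^2\le5\sqrt{\frac sj}\,\|\hat z\|^2\le C\sqrt\Lambda\,\frac dm\|\hat z\|^2 .
\]
When $\Lambda$ is small enough, $H\le G/8$. Apply Lemma \ref{lem:step} with $p$ the indicator of $B$. Then $D\le-G/2+2H\le-G/4$, and the denominator is at most $2m$. So one step lowers the expected squared error by at least $c\,d^2\|e\|^2/m^3$. Induction gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $C$ is large, the hypothesis and $s\le m$ force $d\le c_0m$. Replacing $s$ by $\min\{s,\lfloor m/4\rfloor\}$ changes $\Lambda$ by a bounded factor. We may therefore apply Lemma \ref{lem:false} with $\Lambda$ as large as we wish.

If $j=0$, take any $x_0\ne\x$ and give one row an enormous residual. That row lies in the band, and $D>0$.

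If $j\ge d$, corrupt the first row and let $x_0$ solve the first $n$ equations. Then $x_0\ne\x$. At least $n\ge m-j$ residuals vanish, so every row of the band is satisfied and $x_1=x_0$.

Now let $1\le j<d$, and take $S$ from Lemma \ref{lem:false}. At $x_S$, the vector $z$ equals $y$ on $S$ and $\rho$ on the other clean rows, and $\sum_{i\le s}|z_i|\ge s/2$. Let $x_0$ be a small perturbation of $x_S$ at which the numbers $|\hat z_i|$ are distinct. Let $S_0$ consist of the $j$ rows $i>s$ with the largest $|\hat z_i|$, and let $Q$ be the smallest of these $j$ values. Comparing $S_0$ with $S$ and using the bounds on the row norms, we get
\[
Q\ge Y/2,\qquad\sum_{i>s,\ i\notin S_0}z_i^2\le5f,\qquad\sum_{i\le s}|z_i|\ge s/3 .
\]
Choose $Q'\in(Q/2,Q)$ larger than every $|\hat z_i|$ with $i>s$ and $i\notin S_0$. Now change the corruption on the first $s$ rows so that each has $|\hat r_i|=Q'$ and $r_iz_i\le0$. The rejected rows are then $S_0$, and the corrupted rows come immediately below them.

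If $|B|\le s$, the whole band is corrupted and $D>0$. Otherwise the band contains all the corrupted rows. Each of them has $|r_i|\ge Y/6$, so $D\ge Ys/9-5f$. By parts (i) and (ii) of Lemma \ref{lem:false},
\[
\frac{Ys}f\ge\frac{c\,s\sqrt{mL}}{d\sqrt f}\ge c\sqrt\Lambda .
\]
Hence $D>0$ once $\Lambda$ is large enough.
\end{proof}

\subsection{The Trap for \texttt{qRK}}\label{sec:trap}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
The claim is empty for bounded $\Lambda$, so assume that $\Lambda$ is large. Then \eqref{eq:Lam} gives $d\le c_0m$, and we work on the events of Lemmas \ref{lem:gauss} and \ref{lem:false}. Let $j=(1-q)m$. If $j\ge d$, the solution of the first $n$ equations is a fixed point different from $\x$, as above.

If $j<d$, take $S$ from Lemma \ref{lem:false} and put $x_0=x_S$. Part (i) and $\|A\|\le3$ give $\|x_0-\x\|\ge\sqrt s/6$. Let $\kappa=\|\hat\rho\|_\infty>0$, and let $\theta=c_2\sqrt\Lambda\ge1$ with $c_2$ a small absolute constant. By parts (i) and (iii) and by \eqref{eq:Lam},
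\begin{equation}
\min_{i\in S}|\hat y_i|>3\theta\kappa,\qquad\theta\kappa\le\sqrt s/12 .\label{eq:gap}
\end{equation}

Run \texttt{RK} from $x_0$ on the equations outside $S$. Apply Lemma \ref{lem:fluct} to the vectors $\hat a_1,\dots,\hat a_m$ and to the unit vector in the direction of $x_0-\x$. With probability at least $1-3(m+1)K\ee^{-\theta/2}$, each of these $m+1$ vectors $v$ satisfies $|\ip v{x_k-x_0}|\le\theta\kappa$ for all $k\le K$.

On this event, $|\hat r_i|\le(1+\theta)\kappa\le2\theta\kappa$ outside $S$, while $|\hat r_i|>2\theta\kappa$ on $S$. So \texttt{qRK} rejects exactly $S$ at each of these iterates, and the two methods can be coupled to agree up to time $K$. On the same event, \eqref{eq:gap} gives
\[
\|x_k-\x\|\ge\|x_0-\x\|-\theta\kappa\ge\tfrac12\|x_0-\x\|.\qedhere
\]
\end{proof}

\section{Analysis of the Tapered Quantile Method}

Section \ref{sec:upper} proves the convergence bounds for \texttt{tqRK}. Section \ref{sec:lower} proves the matching limit for all residual rules.

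\subsection{The Bound on \texttt{tqRK}}\label{sec:upper}

The taper ensures that $p_i|r_i|\le\tau$. The pull of a corrupted row is thus limited by an average of the residuals rather than by their upper quantile.

\begin{proof}[Proof of Theorem \ref{thm:det}]
If $N_{3s}(Ae)=0$, then \eqref{eq:spread} forces $Ae=0$. Hence $\gamma>0$ by compactness. Put $R=N_{2s}(r)$ and $M=\sum_{i\le s}z_{(i)}$, so that $\tau=\lambda_sR/m$. The vectors $r$ and $z$ differ in at most $s$ places. Therefore $r_{(i)}\ge z_{(i+s)}$ for $i\le m-s$, and $r_{(2s+1)}\le z_{(s+1)}$. Together with \eqref{eq:spread}, this gives
\begin{equation}
R\ge N_{3s}(z)\ge\gamma\|e\|,\qquad s\,r_{(2s+1)}\le M,\qquad\lambda_sM\le R/108.\label{eq:three}
\end{equation}
If $R=0$, then $e=0$ and the iterate does not move. Assume $R>0$.

Let $B_0$ be the set of clean rows that are not rejected, and put $G_0=\sum_{i\in B_0}\min\{z_i^2,\tau|z_i|\}$. By \eqref{eq:three}, corrupted rows contribute at most $\lambda_sM\le R/4$ to the sum that defines $R$. Split the contribution of $B_0$ according to whether $|z_i|\le\tau$, and apply the Cauchy--Schwarz inequality to the first part. We obtain
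\[
\frac34R\le\sqrt{2mG_0}+\frac{\lambda_sG_0}\tau=\sqrt{2mG_0}+\frac{mG_0}R .
\]
Since $\sqrt{1/3}+1/6<3/4$, it follows that $G_0\ge R^2/(6m)$. The set $B_0$ has at least $3m/4$ rows, and the lower quantile removes at most $m/2$ of its smallest. Therefore
\[
\sum_{i\in B\setminus\cC}p_iz_i^2\ge\frac{G_0}3\ge\frac{R^2}{18m}.
\]
On the other hand, $p_i|r_i|\le\tau$ and \eqref{eq:three} give
\[
\sum_{i\in B\cap\cC}p_i(r_i^2-2r_iz_i)\le\tau\big(s\,r_{(2s+1)}+2M\big)\le3\tau M\le\frac{R^2}{36m}.
\]
In Lemma \ref{lem:step} we thus have $D\le-\gamma^2\|e\|^2/(36m)$, and the denominator is at most $\|A\|_F^2$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}(a)]
Work on the event of Lemma \ref{lem:gauss}. Let $s\le a\,d/L$ with $a\le 2c_1/3$. Then $s\le m/12$, and \eqref{eq:gauss} applies with $J=3s$. By \eqref{eq:head}, for $z\in\range(A)$,
\[
\lambda_s\sum_{i\le s}z_{(i)}\le\sqrt{s\lambda_s^2}\,\|z\|\le C\sqrt{a(2+\log(1/a))}\;N_{3s}(z).
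\]
So \eqref{eq:spread} holds when $a$ is small. Since $\gamma^2\ge cd^2/m$ and $\|A\|_F^2\le2m$, Theorem \ref{thm:det} gives \eqref{eq:rate}.
\end{proof}

\subsection{The Bound on Every Residual Rule}\label{sec:lower}

We construct a vector $z\in\range(A)$ that is large on $s$ rows, and whose other nonzero magnitudes are independent samples from a fixed distribution. The corrupted residuals can then be hidden among those samples.

\begin{proof}[Proof of Theorem \ref{thm:opt}(b)]
By Lemma \ref{lem:step}, it suffices to find a nonzero $z\in\range(A)$ and a vector $r$, differing from $z$ in at most $s$ places, for which $D\ge0$.

If $s>d$, there is a nonzero $z\in\range(A)$ supported on $d+1$ rows, and we take $r=0$. So assume $s\le d$. The hypothesis then gives $L\ge C$, so $m/d$ is as large as we wish.

Realize $\range(A)$ as the kernel of a $d\times m$ standard Gaussian matrix with columns $h_l$. Form $\lfloor\sqrt{m/d}\rfloor$ disjoint groups of at least $\sqrt{md}-1$ columns each. We describe a randomized attempt that uses one group and succeeds with probability at least $1/L$. The attempts are independent. They all fail with probability at most $\exp(-\lfloor\sqrt{m/d}\rfloor/L)\le0.01$, which proves the theorem.

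\emph{Choosing the rows.} Let $\cC$ be the first $s$ indices of the group, let $v=\sum_{l\in\cC}h_l$, and put $t=8d$. For the other indices, write $\ip{h_l}{v/\|v\|}=\sigma_l\alpha_l$ with $\sigma_l=\pm1$ and $\alpha_l\ge0$. Each has $\sqrt L/2\le\alpha_l\le\sqrt L$ with probability at least $c(d/m)^{1/4}$, independently. The expected number of such indices is at least $2t$. So with probability at least $1-C\ee^{-cd}$ there are $t$ of them, and also $\|v\|\le2\sqrt{sd}$. Let $T$ consist of the first $t$ such indices. From now on we condition on $v$ and the pairs $(\sigma_l,\alpha_l)$, and assume that this event holds.

\emph{Constructing $z$.} The components $h_l^\perp$ orthogonal to $v$ are still independent Gaussian vectors. Hence
\[
V=\Big\{g\in\R^T:\sum_{l\in T}g_l\sigma_lh_l^\perp=0\Big\}
\]
is a uniformly random subspace of codimension $d-1$. Let $\one\in\R^T$ be the all-ones vector, and draw an independent $g'\sim N(\one,I)$. If $V$ contains vectors with the same length as $g'$ and the same inner product with $\one$, let $g$ be a uniformly random such vector. Otherwise let $g=g'$.

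The vector $g$ has the same length and the same inner product with $\one$ as $g'$, and its law is invariant under the rotations that fix $\one$. Therefore $g\sim N(\one,I)$ exactly. The squared length of the projection of $\one$ onto $V$ concentrates near $7t/8$, and $\ip{g'}\one^2/\|g'\|^2$ concentrates near $t/2$. So $g\in V$ with probability at least $1-C\ee^{-cd}$. With the same probability, $\sum_{l\in T}g_l\alpha_l\ge t\sqrt L/4$. Call the attempt \emph{valid} when both events hold. In that case $\sum_{l\in T}g_l\sigma_lh_l=Zv$, where
\[
Z=\frac{\sum_{l\in T}g_l\alpha_l}{\|v\|}\ge Z_0:=\frac t8\sqrt{\frac L{sd}}.
\]
Define $z_l=\sigma_lg_l$ on $T$, $z_l=-Z$ on $\cC$, and $z_l=0$ elsewhere. For a valid attempt, $z$ is a nonzero vector in $\range(A)$. The hypothesis $s\ge Cd/L$ ensures that $Z_0\ge4t/s$.

\emph{Constructing $r$.} Let $\mu$ be the law of $|N(1,1)|$, and let $\nu$ be the probability measure proportional to $(1+u)\,\mu(du)$. Put $r=z$ outside $\cC$, and draw the entries of $r$ on $\cC$ independently from $\nu$. Whether or not the attempt is valid, the magnitudes $|r_l|$ are independent, with law $\mu$ on $T$ and $\nu$ on $\cC$.

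Let $p$ be the weights that the rule assigns, let $W=\sum_lp_l|r_l|$, and put $u_l=p_l|r_l|/W$. If $W=0$, let $u$ be uniform on $T\cup\cC$. Define
\[
U=\sum_{l\in\cC}u_l\in[0,1],\qquad X=\sum_{l\in T}u_l|r_l| .
\]
For a valid attempt, $D\ge W(2Z_0U-X)$. It remains to bound the probability that $2Z_0U\ge X$.

\emph{Using symmetry.} Fix $i\in\cC$ and $l\in T$. After multiplication by $1+|r_l|$, the joint law of $(|r_i|,|r_l|)$ is symmetric in its two coordinates. Exchanging these coordinates exchanges $u_i$ and $u_l$. Hence
\[
\E\big[u_l(1+|r_l|)\big]=\E\big[u_i(1+|r_l|)\big].
\]
Sum over $i$ and $l$. Since $\E|N(1,1)|\le\sqrt2$, Gaussian concentration gives
\[
s\,\E[1-U+X]=\E\Big[U\sum_{l\in T}(1+|r_l|)\Big]\le3t\,\E U+C\ee^{-cd}.
\]
As $s\le t$ and $d$ is large, this implies $\frac12+\E X\le(4t/s)\,\E U$. In particular $\E U\ge s/(8t)$ and $\E X\le Z_0\,\E U$. Therefore
\[
\E U\le\PP(2Z_0U\ge X)+\frac{\E X}{2Z_0}\le\PP(2Z_0U\ge X)+\frac{\E U}2,
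\]
and so $\PP(2Z_0U\ge X)\ge s/(16t)$. The exceptional events have total probability at most $C\ee^{-cd}$. The attempt thus succeeds with probability at least $s/(32t)=s/(256d)\ge1/L$.
\end{proof}

\section{Final Remarks}

For Gaussian systems there is a wide range of redundancies, from about $s\log(\ee m/s)$ to about $s^{1/3}m^{2/3}$, in which no pair of quantiles gives contraction while \texttt{tqRK} converges at the Strohmer--Vershynin rate, up to a constant. In this range the equations contain enough information, and single projections can extract it. The obstruction is the cutoff, and it is not peculiar to Kaczmarz methods. When $s\le d/\log m$ and $\Lambda$ is large, Lemma \ref{lem:false}(iii) shows that $x_S$ is also an exact fixed point of the iteration that discards the $j$ largest residuals and refits by least squares \cite{BJK}.

The lower bounds have limits. Theorems \ref{thm:main}(b) and \ref{thm:opt}(b) rule out contraction, which does not by itself rule out eventual convergence. We prove long-lived traps only for $q_0=0$. With a lower quantile, the rows selected inside the trap depend on the iterate, and Lemma \ref{lem:fluct} no longer applies. The starting point in Theorem \ref{thm:trap} depends on $A$, and we do not know how much redundancy \texttt{qRK} needs when $x_0-\x$ and $b_\ve$ are both independent of $A$. Finally, we have not optimized any constants or tested \texttt{tqRK} numerically.

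\end{document}
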